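\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\begin{center}
{\large\bf The exact domain of analyticity of the structure function\\
for the one-dimensional log-gas}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
Let $S(k;\beta)$ be the structure function of the one-dimensional
one-component log-gas at density $\rho$. We prove that $\pi\beta S/k$, given
for $0<k<2\pi\rho$ and $\beta>0$, extends to a symmetric holomorphic function
of $s=k/2\pi\rho$ and $t=-k/\pi\beta\rho$ on the product of two planes cut
along $[1,\infty)$, and to no larger star-shaped domain. Each of the two
numbers in the range $|k|<\min(2\pi\rho,\pi\beta\rho)$ of Forrester, Jancovici
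and McAnally is therefore a sharp threshold. At every temperature, the weak
coupling expansion converges for $k<2\pi\rho$ and diverges for $k>2\pi\rho$.
When $k<2\pi\rho$, the low temperature expansion converges for
$k<\pi\beta\rho$ and diverges for $k>\pi\beta\rho$. The same domain is shown
to be maximal for the structure functions of every order, after integration
against a monomial in the wave numbers.
\end{quote}

\section{Introduction}
Consider $N$ charges at positions $x_1,\dots,x_N$ on a circle of length $L$,
with probability density proportional to
\begin{equation}\label{pdf}
\prod_{j<l}|e^{i\theta_j}-e^{i\theta_l}|^\beta,\qquad \theta_j=2\pi x_j/L .
\end{equation}
For every $\beta>0$, the limit $N\to\infty$ with $N/L=\rho$ exists and is the
stationary point process ${\rm Sine}_\beta$ \cite{KS,VV}. Its structure
function $S(k;\beta)$ is the Fourier transform of
$\rho^T_{(2)}(0,x)+\rho\delta(x)$, where $\rho^T_{(2)}$ is the truncated
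two-body density. We write
$$
f(k;\beta)=\frac{\pi\beta}{k}S(k;\beta),\qquad 0<k<2\pi\rho .
$$

Starting from Ha's integral formula for rational $\beta$ \cite{Ha},
Forrester, Jancovici and McAnally \cite{FJM} showed that $f$ is analytic in the
disc
\begin{equation}\label{disc}
|k|<\min(2\pi\rho,\pi\beta\rho),
\end{equation}
where it satisfies $f(k;\beta)=f(-2k/\beta;4/\beta)$. They conjectured a
polynomial form in $\beta$ for its Taylor coefficients. To determine the
polynomials they used the first terms of several expansions in $\beta$: at weak
coupling with $k/\beta$ fixed, about the harmonic crystal $\beta=\infty$, and
about $\beta=2$ and $4$. The convergence of these expansions was not
considered.

The polynomials have since been recovered from loop equations \cite{WF} and
computed to one more order \cite{Fo21}. Qu and Valk\'o \cite{QV} found a
representation of the two-body density for all $\beta>0$, from which Assiotis
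\cite{As} obtained its leading large distance form. For $\beta<2$, Bufetov and
Gorbunov \cite{BG} gave long wavelength asymptotic expansions of multiplicative
functionals. The work closest to ours is that of Li, Qu, Valk\'o and Vir\'ag
\cite{LQVV}, who proved that the two-body density at fixed non-zero separation
is holomorphic for ${\rm Re}\,\beta>0$. Both $\beta=0$ and $\beta=\infty$ lie on
the boundary of that half plane, so the expansions about these points remain
undecided.

Our purpose is to find how far the analyticity of $f$ extends when $k$ and
$\beta$ are both complex. Put
$$
s=\frac{k}{2\pi\rho},\qquad t=-\frac{k}{\pi\beta\rho},\qquad
\Omega=\C\setminus[1,\infty).
$$
In these variables (\ref{disc}) reads $|s|,|t|<1$, and the functional equation
interchanges $s$ and $t$. By a star we mean an open subset of $\C^2$ which is
star-shaped about the origin.

\begin{theorem}\label{T1}
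There is a holomorphic function $F$ on $\Omega^2$, with $F(s,t)=F(t,s)$, such
that $f(k;\beta)=F(s,t)$ for all $\beta>0$ and $0<k<2\pi\rho$. For every
$t\in\Omega$, the point $s=1$ is a singularity of $F(\cdot,t)$. Every star to
which $F$ can be continued from the origin is contained in $\Omega^2$.
\end{theorem}

Define $H_j$ by $F(s,t)=\sum_{j\ge0}H_j(t)s^j$. The expansion of $S$ in powers
of $\beta$ at fixed $y=k/\pi\beta\rho$, and the expansion of $f$ in powers of
$1/\beta$ at fixed $k$, are then
\begin{align}
S(k;\beta)&=\rho\sum_{j\ge0}(\beta/2)^j\,y^{j+1}H_j(-y),\label{weak}\\
f(k;\beta)&=\sum_{j\ge0}\beta^{-j}\Big(-\frac{k}{\pi\rho}\Big)^j
H_j\Big(\frac{k}{2\pi\rho}\Big).\label{cold}
\end{align}

\begin{theorem}\label{T2}
For every $t\in\Omega$ we have $\limsup_j|H_j(t)|^{1/j}=1$. Moreover, uniformly
on compact subsets of $\Omega$,
\begin{equation}\label{large}
\lim_{j\to\infty}j^{-2t}H_j(t)=\frac{\Gamma(1-t)}{\Gamma(1+t)} .
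\end{equation}
For real $\beta,k>0$ the following hold.
\begin{itemize}
\item[(a)] The series (\ref{weak}) converges to $S$ if $k<2\pi\rho$, and
diverges if $k>2\pi\rho$.
\item[(b)] Let $k<2\pi\rho$. The series (\ref{cold}) converges to $f$ if
$k<\pi\beta\rho$, and diverges if $k>\pi\beta\rho$.
\item[(c)] Let $k<2\pi\rho$. Then $S$ extends holomorphically in $\beta$ to the
Riemann sphere minus $[-k/\pi\rho,0]$. For $\beta_0>0$, its expansion in powers
of $1/\beta-1/\beta_0$ has radius of convergence exactly $1/\beta_0+\pi\rho/k$.
\item[(d)] If $\beta\ne2$, the small $k$ expansion of $f$ has (\ref{disc}) as
its exact disc of convergence.
\end{itemize}
\end{theorem}

To pass to correlations of higher order, let
$a_n=\sqrt{\beta/2}\,\sum_je^{in\theta_j}$. For a list $u=(m_1,\dots,m_r)$ of
positive integers put $|u|=\sum m_i$ and
\begin{equation}\label{un}
u_n=\sum_{n_1+\dots+n_r=n,\ n_i\ge1}\ \prod_{i=1}^r n_i^{m_i-1}a_{n_i}.
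\end{equation}
If $v$ is a second list, of length $r'$, the average
$\langle u_n\overline{v_n}\rangle$ in (\ref{pdf}) is the $(r+r')$-point
structure function summed against a monomial. The sum is over $r$ positive and
$r'$ negative wave numbers, with the total of the positive ones fixed.

\begin{theorem}\label{T3}
Let $u,v$ be non-empty lists, let $d=|u|+|v|$, and let $\epsilon\in\{0,1\}$ be
the parity of $r+r'$. There is a symmetric holomorphic function $F_{u,v}$ on
$\Omega^2$ such that, for all $\beta>0$ and $0<k<2\pi\rho$,
\begin{equation}\label{higher}
\lim_{N\to\infty}(sN)^{-d}\sum_{1\le n\le sN}\langle u_n\overline{v_n}\rangle
=(-st)^{\epsilon/2}\int_0^1\sigma^{d-1+\epsilon}
F_{u,v}(\sigma s,\sigma t)\,d\sigma .
\end{equation}
Every star to which $F_{u,v}$ can be continued from the origin is contained in
$\Omega^2$.
\end{theorem}

In Section 2 we use the phase moments of \cite{LQVV} to express $f$ through a
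differential-difference system. In Section 3 this is turned into a transport
equation whose other terms are bounded operators. Singularities can then travel
only along a straight segment, and this is the source of the cut planes. The
symmetry is established in Section 4. The singularity at $s=1$ is analyzed in
Section 5, and Theorem \ref{T2} is deduced in Section 6. In Section 7 the
Virasoro algebra is used to reduce Theorem \ref{T3} to the two-point case. Two
auxiliary statements are proved in the appendices.

\section{A differential-difference system for $f(k;\beta)$}
From here until the Conclusion we take $\rho=1/2\pi$ and write
$\lambda=\beta/2$, so that $s=k$ and $t=-k/\lambda$. For a sequence $c_m$ put
$\Delta c_m=c_{m+1}-2c_m+c_{m-1}$.

We need the following facts from \cite{KS} and
\cite[eq.~(5), Propositions 4 and 7, Lemma 8]{LQVV}. Let $Z$ be a complex
Brownian motion with standard real and imaginary parts, and let
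$\alpha_x(\tau)$, $\tau\le0$, solve
$$
d\alpha_x=\tfrac12\lambda xe^{\lambda\tau/2}d\tau
+{\rm Re}\,[(e^{-i\alpha_x}-1)dZ],\qquad \alpha_x(-\infty)=0 .
$$
Then $\alpha_x(\tau)$ has the law of $\alpha_{xe^{\lambda\tau/2}}(0)$, and its
moments are bounded for bounded $x$. The number $\mathcal N_x$ of particles in
$(0,x]$ has the law of $\lfloor(\alpha_x(0)+\Theta)/2\pi\rfloor$, with $\Theta$
independent and uniform on $[0,2\pi)$. For $m\ge1$,
$$
q_m(x):=\langle e^{im\alpha_x(0)}\rangle=\int e^{ikx}\nu_m(dk),
$$
where $\nu_m$ is a probability measure on $(0,\infty)$. Finally, with $q_0=1$,
\begin{equation}\label{qm}
\lambda xq_m'=i\lambda mxq_m+m^2\Delta q_m .
\end{equation}

Conditionally on $\alpha=\alpha_x(0)$, the mean of $\mathcal N_x$ is
$\alpha/2\pi$ and its variance is
$\pi^{-2}\sum_{m\ge1}(1-\cos m\alpha)/m^2$. The variance of $\alpha$ is given by
the It\^o isometry. Hence, as noted in \cite[Remark 21]{LQVV},
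$$
\pi^2\,{\rm Var}\,\mathcal N_x=\sum_{m\ge1}\frac{1-{\rm Re}\,q_m(x)}{m^2}
+\frac1\lambda\int_0^x\frac{1-{\rm Re}\,q_1(x')}{x'}\,dx' .
$$
The left side also equals $\int_0^\infty(1-\cos kx)\,2\pi S\,k^{-2}dk$, with
$S\,dk$ read as a measure. Let $\Psi_m$ be the distribution function of $\nu_m$.
Uniqueness in the L\'evy--Khintchine formula gives, on $(0,\infty)$,
\begin{equation}\label{Snu}
\frac{2\pi S(k;\beta)}{k^2}\,dk=\sum_{m\ge1}\frac{\nu_m(dk)}{m^2}
+\frac{1-\Psi_1(k)}{\lambda k}\,dk .
\end{equation}

Since $q_m(-x)=\overline{q_m(x)}$ and $q_m$ is continuous, (\ref{qm}) holds on
the whole line in the sense of distributions. Its Fourier transform is
$\lambda((m-k)\nu_m)'=m^2\Delta\nu_m$, with $\nu_0=\delta_0$. One integration
shows that for $m\geq1$ the function $\Psi_m$ is continuously differentiable on
$[0,1)$, and that
\begin{equation}\label{Psi}
\lambda(m-k)\Psi_m'=m^2\Delta\Psi_m,\qquad \Psi_m(0)=0,\qquad \Psi_0\equiv1 .
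\end{equation}

On $[0,k_0]$, $k_0<1$, this system has only one solution which is bounded
uniformly in $m$. Indeed the difference $D_m$ of two such solutions satisfies
$|D_m'|\le cm\max_{|i-m|\le1}|D_i|$, with $c=4/(\lambda(1-k_0))$. After $j$
iterations,
$$
|D_m(k)|\le C\binom{m+j-1}{j}(ck)^j .
$$
Thus $D_m=0$ on $[0,1/c]\cap[0,k_0]$, and finitely many repetitions reach $k_0$.

Now fix $k\in(0,1)$ and consider, for $0\le\sigma\le1$ and $m\ge1$, the system
\begin{equation}\label{phi}
\partial_\sigma\big((m-s\sigma)\varphi_m\big)=-tm^2\Delta\varphi_m,\qquad
\varphi_m(0)=\delta_{m,1},\qquad \varphi_0\equiv0 .
\end{equation}
Suppose it has a solution which decays exponentially in $m$, uniformly in
$\sigma$; one is constructed in the next section. Integrating (\ref{phi})
produces a bounded solution of (\ref{Psi}), and so
$\varphi_m(\sigma)=\lambda\Psi_m'(\sigma k)$. Then (\ref{Snu}) becomes
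$$
f=s\sum_{m\ge1}\frac{\varphi_m(1)}{m^2}+1+t\int_0^1\varphi_1\,d\sigma .
$$
Dividing (\ref{phi}) by $m^2$ and summing gives
$\partial_\sigma\sum_m(m^{-1}-s\sigma m^{-2})\varphi_m=t\varphi_1$. Therefore
\begin{equation}\label{fphi}
f(k;\beta)=\sum_{m\ge1}\frac{\varphi_m(1)}{m}.
\end{equation}

\section{Continuation to complex $k$ and $\beta$}
Introduce the variable $w=1/(1-z)$ and the generating functions
$$
G=w^{-2}\sum_{m\ge1}\varphi_mz^{m-1},\qquad
U=w^{-2}\sum_{m\ge1}(m-s\sigma)\varphi_mz^{m-1}.
$$
We have $z\partial_z=w(w-1)\partial_w$ and $zw^2=w(w-1)$. With a prime denoting
$\partial_w$ and $p=s\sigma$, it follows that
\begin{equation}\label{GU}
w(w-1)G'+(2w-1-p)G=U .
\end{equation}
Also $G=\varphi_1+\sum_{m\ge1}(\Delta\varphi_m)z^m$, so (\ref{phi}) says that
$\partial_\sigma U=-t(w(w-1)G')'$. Eliminating $w(w-1)G'$ by (\ref{GU}), we
obtain
\begin{equation}\label{transport}
(\partial_\sigma+t\partial_w)U=tK_{s\sigma}U,\qquad U|_{\sigma=0}=w^{-2}.
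\end{equation}
Here, and for later use, we define
$$
K_pU=\big((2w-1-p)G\big)',\qquad \Lambda_pU=\int_1^\infty G\,dw ,
$$
where $G$ is the solution of (\ref{GU}) which is holomorphic at $w=1$.

The point of this form is that $K_p$ loses no derivatives. Call a compact convex
set $\mathcal C\subset\C$ {\em $\delta$-admissible} if it contains the disc
$|w|\le\delta$ and has distance at least $\delta$ from $1$. Let $X(\mathcal C)$
be the Banach space of functions holomorphic on $\C\setminus\mathcal C$ with
$\|U\|=\sup|w^2U(w)|<\infty$. In Appendix A we prove the following statement.

\begin{quote}
(A) {\em Let $\mathcal C$ be $\delta$-admissible. For $p\notin\{1,2,\dots\}$ the
maps $K_p:X(\mathcal C)\to X(\mathcal C)$ and $\Lambda_p:X(\mathcal C)\to\C$ are
well defined, bounded and holomorphic in $p$. On a compact set of such $p$,
their norms have a bound depending only on that set and on $\delta$. The
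differences
$$
K_pU-\frac{2U(1)}{1-p}\,\frac{2-w}{w^3},\qquad \Lambda_pU-\frac{U(1)}{1-p}
$$
define maps which are holomorphic at $p=1$.}
\end{quote}

Let $(s,t)\in\Omega^2$. The segment $[0,s]$ contains no positive integer, and
the segment $[0,t]$ does not contain $1$. Choose
$0<2\delta\le{\rm dist}(1,[0,t])$, and let $\mathcal C_\sigma$ be the closed
$\delta$-neighbourhood of $[0,t\sigma]$. These sets are $\delta$-admissible. For
$\sigma'\le\sigma$ we have
$\mathcal C_{\sigma'}+t(\sigma-\sigma')\subset\mathcal C_\sigma$. Translation by
$t(\sigma-\sigma')$ therefore maps $X(\mathcal C_{\sigma'})$ into
$X(\mathcal C_\sigma)$, with norm at most $(1+|t|/\delta)^2$.

Put $U^{(0)}=(w-t\sigma)^{-2}$ and
\begin{equation}\label{picard}
U^{(j+1)}(w,\sigma)=t\int_0^\sigma
\big(K_{s\sigma'}U^{(j)}(\cdot,\sigma')\big)\big(w-t(\sigma-\sigma')\big)\,d\sigma' .
\end{equation}
By (A) and induction,
$$
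\|U^{(j)}(\cdot,\sigma)\|_{X(\mathcal C_\sigma)}\le C^{j+1}\sigma^j/j!,
$$
with $C$ locally uniform in $(s,t)$. The iterates do not depend on $\delta$. On
the set $w\notin[0,t\sigma]$ they are continuous in $\sigma$ and holomorphic in
$(w,s,t)$. Their sum $U$ has the same properties and solves (\ref{transport}).
Hence
\begin{equation}\label{Fdef}
F(s,t):=\Lambda_sU(\cdot,1)
\end{equation}
is holomorphic on $\Omega^2$. From (\ref{picard}) we also read off the scaling
relation
\begin{equation}\label{scale}
U(w,\sigma;s,t)=U(w,1;\sigma s,\sigma t).
\end{equation}

Suppose now that $0<s<1$ and $t<0$. The closed unit disc in $z$ corresponds to
${\rm Re}\,w\ge1/2$ together with $w=\infty$, which is disjoint from $[t,0]$.
The coefficients $\varphi_m$ of our solution thus decay exponentially, uniformly
in $\sigma$. Since $G\,dw=\sum\varphi_mz^{m-1}dz$, formula (\ref{fphi}) shows
that $F(s,t)=f(k;\beta)$.

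As a check, the first two orders in $t$ of (\ref{phi}) give
\begin{equation}\label{first}
F(s,t)=\frac1{1-s}-\frac{2\log(1-s)}{s(1-s)(2-s)}\,t+O(t^2).
\end{equation}
With $s$ and $t$ interchanged, this is the result obtained from the Mayer series
in \cite[Section 6]{FJM}.

\section{The functional equation}
For rational $\beta$ the symmetry of $F$ is the functional equation of
\cite{FJM}. We give a derivation from the finite system which also applies to
the higher correlations. It combines loop equations, used for such dualities in
\cite{WF,Fo22}, with a bound from Jack polynomials of the type found in
\cite{JM}. With $u,v,d,\epsilon$ as in Theorem \ref{T3} and $M<N$, put
$$
I_M=M^{-d}\sum_{n=1}^M\langle u_n\overline{v_n}\rangle .
$$
We keep $M$ fixed and regard $I_M$ as a function of $s=M/N$ and $t=-s/\lambda$.

Let $(\cdot,\cdot)$ be the inner product obtained by taking $a_1,a_2,\dots$ to
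be independent centred complex Gaussians, with $a_n$ of variance $n$. The
orthogonality relations of the Jack polynomials \cite[Chapter VI.10]{Ma} state
that, for $n\le M$,
$$
\langle u_n\overline{v_n}\rangle=(u_n,Rv_n).
$$
Here $R$ has an orthogonal basis of eigenvectors which do not depend on $N$.
They are indexed by the partitions $\mu$ of $n$, with eigenvalues
\begin{equation}\label{jack}
R_\mu=\prod_{(i,j)\in\mu}\frac{N-(i-1)+(j-1)/\lambda}{N-i+j/\lambda}
=\prod_{(i,j)\in\mu}\Big(1+\frac{s+t}{M-is-jt}\Big).
\end{equation}
Wick's theorem gives $(u_n,u_n)\le r!\,n^{2|u|-1}$. Thus
\begin{equation}\label{bound}
|(u_n,Rv_n)|\le\sqrt{r!\,r'!}\;n^{d-1}\max_\mu|R_\mu| .
\end{equation}

For fixed $\lambda>0$ these formulas make $I_M$ a rational function of $s$. The
denominators in (\ref{jack}) have the form $M(1-\xi s)$ with
$-1/\lambda\le\xi\le1$, and there are at most $M$ factors. So $I_M$ is locally
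bounded, uniformly in $M$, on
$$
\Omega_\lambda=\C\setminus\big((-\infty,-\lambda]\cup[1,\infty)\big).
$$
If $|s|,|t|\le1/4$, then $|I_M|\le C$ with $C$ independent of both $M$ and
$\lambda$.

To control the dependence on $\lambda$, let $O$ be a polynomial in the $a_j$,
$j\ne0$, let $n\ge1$, and put $Q=(1-\lambda)/\sqrt\lambda$. Integration by parts
along the vector field $\sum_le^{in\theta_l}\partial/\partial\theta_l$ gives the
loop equation
\begin{equation}\label{loop}
\Big\langle\Big(\sum_{0<j<n}a_ja_{n-j}+(a_0+Qn)a_n\Big)O
+\sum_{j\ne0}j\,a_{j+n}\frac{\partial O}{\partial a_j}\Big\rangle=0,
\qquad a_0=\sqrt\lambda N .
\end{equation}
After division by $a_0$, its coefficients are affine functions of
$$
\eta=s+t=-QM/a_0,\qquad g=\sqrt{-st}=M/a_0 .
$$

Consider the monomials in the $a_j$ whose positive indices have sum $l$ and whose
negative indices have sum $-l$, with $1\le l\le M$. Write each of them in one way
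as $a_nO$ with $n\ge1$. Then (\ref{loop}) is a closed finite linear system for
their averages. At $\eta=g=0$ it reads
$\langle a_nO\rangle=n\langle\partial O/\partial a_{-n}\rangle$, which is
unitriangular. Hence near the origin
$$
I_M=\sum_{j\ge0}\Pi_j(\eta,g),
$$
with $\Pi_j$ a homogeneous polynomial of degree $j$. The system is unchanged if
$g$ and all the $a_j$ change sign, so $I_M$ has parity $\epsilon$ in $g$.

Every real pair $(\eta,g)$ with $g>0$ comes from some $s>0>t$, and
$|s|,|t|\le2$ when $\eta^2+g^2=1$. Cauchy's estimate at fixed $\lambda$ therefore
gives $|\Pi_j|\le C8^j$ on the real unit circle. Write
$\Pi_j=\sum_{l=0}^jc_l(\eta+ig)^l(\eta-ig)^{j-l}$. The $c_l$ are Fourier
coefficients on that circle, so $|c_l|\le C8^j$. We conclude that
\begin{equation}\label{normal}
\mbox{the $I_M$ are holomorphic and uniformly bounded on }
\mathcal B=\{(\eta,g)\in\C^2:|\eta|+|g|<\tfrac1{16}\}.
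\end{equation}

Now take $u=v=(1)$. The number of particles in a fixed interval has a fourth
moment bounded in $N$. To see this, dominate the indicator of the interval by
finitely many translates of a Fej\'er kernel of degree $\lfloor N/8\rfloor$ and
bounded height. The part $Y$ of such a linear statistic with positive
frequencies has bounded Gaussian norm, and so
$\langle|Y|^4\rangle=(Y^2,RY^2)$ is bounded by (\ref{jack}). Consequently the
covariances of smooth compactly supported linear statistics converge to those of
the infinite system, and the spectral measures converge vaguely. With
(\ref{bound}) controlling the neighbourhood of $k=0$, this gives
\begin{equation}\label{two}
N^{-2}\sum_{1\le n\le kN}\langle|a_n|^2\rangle\to\int_0^kqf(q;\beta)\,dq,
\qquad 0<k<1 .
\end{equation}

As $N$ increases, $M=\lfloor kN\rfloor$ takes every large integer value and
$M/N\to k$. By (\ref{normal}) and (\ref{two}), therefore,
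$$
I_M\to\int_0^1\sigma F(\sigma s,\sigma t)\,d\sigma
$$
for small real $s>0>t$. By Vitali's theorem the convergence holds in a complex
neighbourhood of the origin. Each $I_M$ is even in $g$, and so is symmetric in
$s$ and $t$. Comparing Taylor coefficients gives $F(s,t)=F(t,s)$.

\section{The singularity at $k=2\pi\rho$}
Near $s=1$ we use the coordinates $x=1-s$ and $\kappa=t/s$; for the log-gas
$\kappa=-2/\beta$. Fix $\kappa_0\in\Omega$, and let $\mathcal C$ be a small closed
convex neighbourhood of $[-\kappa_0,0]$. Restrict $(x,\kappa)$ to a small polydisc
about $(0,\kappa_0)$. Then $\mathcal C+t$ is admissible with a fixed $\delta$, and
contains $[0,t]$ in its interior. For $s\in\Omega$, the function
$$
V(\zeta)=U(\zeta+t,1;s,t)
$$
thus belongs to the fixed space $X(\mathcal C)$.

By (\ref{transport}) and (\ref{scale}), at fixed $\kappa$ we have
$\partial_sV=\kappa\widetilde KV$ and $F=\widetilde\Lambda V$. Here $\widetilde K$
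and $\widetilde\Lambda$ are $K_s$ and $\Lambda_s$, carried to $X(\mathcal C)$ by the
translation. They are locally bounded and pointwise holomorphic in $t$, and hence
holomorphic in norm. Statement (A) now gives
\begin{equation}\label{fuchs}
x\,\partial_xV=\big(-2\kappa P+xW(x,\kappa)\big)V,\qquad
\widetilde\Lambda V=\frac{V(1-\kappa)}{x}+W_0(x,\kappa)V,
\end{equation}
with $W$ and $W_0$ holomorphic on the polydisc. The operator $P$ is the rank one
projection
$$
PV=V(1-\kappa)\,\omega,\qquad
\omega(\zeta)=\frac{2-\zeta-\kappa}{(\zeta+\kappa)^3}.
$$

We apply the method of Frobenius, which holds without change for bounded
operators. Seek a fundamental solution $T(x,\kappa)\,x^{-2\kappa P}$, where
$T=1+\sum_{j\ge1}T_jx^j$. The recurrence expresses $jT_j+2\kappa[P,T_j]$ through the
earlier coefficients. The map $[P,\cdot\,]$ has spectrum in $\{0,1,-1\}$, so the
recurrence can be solved on
$$
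\Omega'=\{\kappa\in\Omega:\ 2\kappa\notin\Z\setminus\{0\}\}.
$$
The inverses involved have norm $O(1/j)$, locally uniformly in $\kappa$. The usual
majorant shows that $T$ is holomorphic near $x=0$, and the differential equation
continues it to the whole disc in $x$.

Now $x^{-2\kappa P}=(1-P)+x^{-2\kappa}P$, and functions in the range of $1-P$ vanish
at $\zeta=1-\kappa$. It follows from (\ref{fuchs}) that
\begin{equation}\label{local}
F=\gamma(\kappa)\,x^{-1-2\kappa}A(x,\kappa)+B(x,\kappa),\qquad
A=x\widetilde\Lambda T\omega,\qquad A(0,\kappa)=1,
\end{equation}
with $\gamma$, $A$ and $B$ holomorphic for $\kappa\in\Omega'$. This decomposition is
unique when $2\kappa\notin\Z$. So $\gamma$ is a single holomorphic function on the
connected set $\Omega'$.

The factor $A$ is better behaved than $T$. The coefficients of $T\omega$ are found by
inverting $j+2\kappa(P-1)$, whose spectrum is $\{j,j-2\kappa\}$. Hence $A$ is
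holomorphic near $(0,\kappa_0)$ for every $\kappa_0\in\Omega$ other than $1/2$.

To identify $\gamma$ we use \cite[Theorem 1.1]{As}, which for even $\beta$ is due to
Forrester \cite[Proposition 13.2.4]{Fo10}. In our units it states that, for
$\lambda>1$ and $X\to\infty$,
\begin{equation}\label{assiotis}
h(X):=\rho^{-2}\rho^T_{(2)}(0,X)
=2\Gamma(1+1/\lambda)^2X^{-2/\lambda}\cos X+o(X^{-2/\lambda}).
\end{equation}
The function $h$ is even and bounded \cite{QV}, and
$2\pi S=1+(2\pi)^{-1}\int h(X)e^{ikX}dX$ as distributions.

Take $\lambda>2$, put $b=2/\lambda\in(0,1)$, and let $\chi$ be smooth with compact
support in $(0,\infty)$. With $\hat\chi(X)=\int\chi(q)e^{-iqX}dq$, we have as
$\varepsilon\to0^+$
\begin{align*}
\int\chi\Big(\frac{1-k}{\varepsilon}\Big)2\pi S\,dk
&=O(\varepsilon)+\frac{\varepsilon}{2\pi}\int h(X)e^{iX}\hat\chi(\varepsilon X)\,dX\\
&=\frac{\varepsilon^b}{\pi}\,\Gamma(1+1/\lambda)^2\,\Gamma(1-b)\sin\frac{\pi b}2
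\int\chi(q)q^{b-1}dq+o(\varepsilon^b).
\end{align*}
In the second line we inserted (\ref{assiotis}) and removed the term in $e^{2iX}$ by
the Riemann--Lebesgue lemma. On the other hand $2\pi S=kf/\lambda$, which by
(\ref{local}) is $\lambda^{-1}(\gamma(-1/\lambda)+o(1))(1-k)^{b-1}$ as $k\to1^-$.
Comparison and the reflection formula give
\begin{equation}\label{gamma}
\gamma(\kappa)=\frac{\Gamma(1-\kappa)\,\Gamma(1+2\kappa)}{\Gamma(1+\kappa)} ,
\end{equation}
first for $-1/2<\kappa<0$ and then on $\Omega'$. The pole of (\ref{gamma}) at
$\kappa=-1/2$ reproduces the logarithm in the classical formula
$f(k;4)=1-\frac12\log(1-s)$.

We can now show that no star reaches beyond $\Omega^2$. Suppose $F$ continues to a
star containing a point $(s,t)$ with $s\ge1$. The star then contains $(1,t/s)$. Being
open, it contains $(1,\kappa)$ for some non-real $\kappa$, together with the segment
from the origin to that point. But (\ref{local}) and (\ref{gamma}) show that
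$F(s,\kappa s)$ has a branch point at $s=1$, a contradiction. Points with $t\ge1$ are
excluded by symmetry.

Next we fix $t$ rather than $\kappa$. Let $t\in\Omega\setminus\{0,1/2\}$, and let $s>1$
be close to $1$. Then $\kappa=t/s$ satisfies $2\kappa\notin\Z$, and (\ref{local}) gives
$$
F(s+i0,t)-F(s-i0,t)=-2i\sin(2\pi\kappa)\,\gamma(\kappa)\,(s-1)^{-1-2\kappa}A(1-s,\kappa).
$$
Since $A$ is continuous at $(0,t)$ with value $1$, no factor on the right vanishes. So
$s=1$ is a branch point of $F(\cdot,t)$. For $t=0$ it is a pole, by (\ref{first}). The
one remaining case of Theorem \ref{T1}, $t=1/2$, is settled in the next section.

\section{Perturbation about $\beta=0$ and $\beta=\infty$}
Let $t$ vary in a compact subset of $\Omega\setminus\frac12\Z$. Since
$\kappa=t+O(x)$, formula (\ref{local}) gives, in a slit neighbourhood of $s=1$,
$$
F(s,t)=\gamma(t)\,x^{-1-2t}\big(1+O(|x\log x|)\big)+B(x,t/s).
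$$
In Cauchy's integral for $H_j(t)$, move the contour to a circle of radius slightly
greater than $1$, indented around the cut. The circle and the holomorphic term $B$
make exponentially small contributions. The transfer theorem of \cite{FO}, applied to
the remaining term, gives
$$
j^{-2t}H_j(t)=\frac{\gamma(t)}{\Gamma(1+2t)}+O\Big(\frac{\log j}{j}\Big),
$$
uniformly in $t$. By (\ref{gamma}) this is (\ref{large}) away from $\frac12\Z$. The
functions $j^{-2t}H_j(t)$ and their limit are holomorphic on $\Omega$, so the maximum
principle extends the uniform convergence across the omitted points.

In particular $H_j(1/2)\sim2j$. Thus $F(s,1/2)$ is unbounded as $s\to1^-$, and the
proof of Theorem \ref{T1} is complete.

For every $t\in\Omega$, then, $F(\cdot,t)$ is holomorphic in the unit disc and singular
at $1$. This gives $\limsup|H_j(t)|^{1/j}=1$. Note that this includes the negative
integers $t$, where the limit (\ref{large}) is zero.

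The series (\ref{weak}) is $\rho y\sum H_j(t)s^j$, which proves (a). The series
(\ref{cold}) is $\sum H_j(s)t^j$, which proves (b). For (c), fix $s\in(0,1)$ and note
that $t=-k/\pi\beta\rho$ is linear in $1/\beta$. It lies in $\Omega$ precisely when
$\beta\notin[-k/\pi\rho,0]$. The point of the cut nearest to $t_0<0$ is the singularity
$t=1$. The radius of convergence in $t$ is therefore $1+|t_0|$, which is the stated
radius in $1/\beta$.

For (d), $F(k,-k/\lambda)$ is holomorphic in the disc (\ref{disc}). If $\beta>2$ and
$\beta\ne4$, then $\kappa\in(-1,0)\setminus\{-1/2\}$, and $k=1$ is a branch point by
(\ref{local}) and (\ref{gamma}). For $\beta=4$ the same follows from the classical
formula quoted above. The case $\beta<2$ follows by symmetry. This proves Theorem
\ref{T2}.

\section{Structure functions of higher order}
In conformal field theory the correlations of descendant fields are obtained from those
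of the fields which generate them \cite{BPZ}. We use the same idea to close the loop
equations on the two-point function. For a different use of the loop equations, to
characterize ${\rm Sine}_\beta$ at rational $\beta$, see \cite{BH}.

Identify the list $(m_1,\dots,m_r)$ with the monomial $J_{m_1}\cdots J_{m_r}$ in
$\mathcal V=\C[J_1,J_2,\dots]$, and let $\mathcal V_l$ be the span of the monomials with
$|u|=l$. Extend (\ref{un}) linearly, with $1_n=\delta_{n,0}$. Writing
$\partial_m=\partial/\partial J_m$, define
\begin{equation}\label{vir}
L_{-1}=\sum_{m\ge1}J_{m+1}\partial_m,\qquad
L_{-2}=J_1^2+QJ_2+\sum_{m\ge1}\frac{J_{m+2}}{m+1}\,\partial_m .
\end{equation}
In Appendix B we prove the following statement.

\begin{quote}
(B) {\em If $\lambda>0$ is irrational, then
$\mathcal V_l=L_{-1}\mathcal V_{l-1}+L_{-2}\mathcal V_{l-2}$ for all $l\ge2$.}
\end{quote}

For homogeneous $u,v$ with real coefficients, consider the signed measures
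$$
\mu^N_{u,v}=N^{-|u|-|v|}\sum_{0\le n<N}\langle u_n\overline{v_n}\rangle\,\delta_{n/N}.
$$
They are symmetric in $u$ and $v$ by reflection invariance. By (\ref{bound}) their
variation on $[0,k_0]$, $k_0<1$, is bounded in $N$. We write $\mu_{u,v}$ for the limit on
$[0,1)$, in the sense of distribution functions, when it exists. By (\ref{two}) and the
definitions,
\begin{equation}\label{base}
\mu_{1,1}=\delta_0,\qquad \mu_{1,v}=0\quad(|v|>0),\qquad \mu_{J_1,J_1}=kf(k;\beta)\,dk .
\end{equation}
Since $(L_{-1}u)_n=nu_n$, we also have
\begin{equation}\label{L1}
\mu_{L_{-1}u,v}=k\,\mu_{u,v}.
\end{equation}

For the analogous formula with $L_{-2}$, take $O=u_{l-n}\overline{v_l}$ in (\ref{loop})
and sum over $1\le n\le l$. The terms without derivatives give
$((J_1^2+QJ_2+a_0J_1)u)_l\,\overline{v_l}$. The derivative terms with $j>0$ give
$$
\sum_m\sum_{n\geq1}\Big(\sum_{0<j<n}j^m\Big)a_n\,(\partial_mu)_{l-n}\,\overline{v_l}.
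$$
The inner sum is a polynomial in $n$ with leading term $n^{m+1}/(m+1)$. This leading term
produces the last part of $L_{-2}$. By (\ref{bound}) the others disappear in the limit,
after multiplication by $N^{-|u|-|v|-2}$. The terms with $j=-i<0$ give
$$
-\sum_m\sum_{n,i\ge1}i^m\,a_{n-i}\,u_{l-n}\,\overline{(\partial_mv)_{l-i}} .
$$
Separate the cases $i<n$, $i=n$ and $i>n$, and in the last of them expand
$i^m=(n+(i-n))^m$. Each case is a discrete convolution with a power. In the limit,
\begin{align}\label{L2}
\mu_{L_{-2}u,v}=-\sqrt\lambda\,\mu_{J_1u,v}
+\sum_{m\ge1}\Big[&k^m*\big(\mu_{J_1u,\partial_mv}+\sqrt\lambda\,\mu_{u,\partial_mv}\big)
\nonumber\\
&+\sum_{j=0}^m\binom mj\,k^{m-j}*\mu_{u,J_{j+1}\partial_mv}\Big],
\end{align}
where $k^m*\mu$ has density $\int_{[0,k]}(k-q)^m\mu(dq)$. In (\ref{L1}) and (\ref{L2}),
the limit on the left exists as soon as those on the right do.

Every pair on the right of (\ref{L1}) or (\ref{L2}) has smaller total degree than the
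pair on the left. Statement (B) therefore allows an induction on $d=|u|+|v|$, starting
from (\ref{base}). For irrational $\lambda$ and $|u|,|v|\ge1$, it shows that $\mu_{u,v}$
exists and has density
\begin{equation}\label{closure}
C_0(k)+C_1(k)\,kf(k;\beta)+\int_0^kC_2(k,q)\,qf(q;\beta)\,dq,
\end{equation}
with $C_0,C_1,C_2$ polynomials. In each degree we may choose a right inverse in (B)
which is rational in $Q$. With this choice (\ref{closure}) holds for all but finitely
many $\lambda>0$, and its coefficients are rational functions of $\sqrt\lambda$.

For these $\lambda$, therefore, $I_M$ converges at the real points of $\mathcal B$ with
$g>0$. By (\ref{normal}) and Vitali's theorem it converges on $\mathcal B$, to a
holomorphic function of parity $\epsilon$ in $g$. It follows that for small $k$ the
density (\ref{closure}) has the form $s^{d-1}g^\epsilon F_{u,v}(s,t)$, where $F_{u,v}$ is
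symmetric and holomorphic near the origin.

Now substitute $k=s$, $\sqrt\lambda=-g/t$ and $f(\sigma k;\beta)=F(\sigma s,\sigma t)$ in
(\ref{closure}). By Theorem \ref{T1} the result has the form $s^{d-1}(E_0+gE_1)$, where
each $E_i$ is a holomorphic function on $\Omega^2$ divided by a homogeneous polynomial in
$s,t$. Since $g=\sqrt{-st}$ is not meromorphic at the origin, $E_\epsilon=F_{u,v}$ near
the origin and $E_{1-\epsilon}=0$.

The possible poles of $E_\epsilon$ lie on complex lines through the origin. Each such line
meets $\Omega^2$ in a star-shaped, and hence connected, set. A pole along the line would
thus be present at the origin, where there is none. So $F_{u,v}$ is holomorphic on
$\Omega^2$.

For any $\lambda>0$, including the values left out above, $I_M$ converges to the right
side of (\ref{higher}) when $s$ is small. The $I_M$ are locally uniformly bounded on
$\Omega_\lambda$, so the convergence is locally uniform on that set. This proves
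(\ref{higher}).

It remains to show that the singularity of $f$ survives in (\ref{closure}). Put
$\theta=-1/\sqrt\lambda$, and define a linear functional by $\ell(1)=0$ and
$$
\ell(u)=\theta^{r-1}\,\frac{\prod_i(m_i-1)!}{(|u|-1)!},\qquad u=J_{m_1}\cdots J_{m_r}.
$$
Since $\theta^2+Q\theta=1$, the definitions (\ref{vir}) give
$$
\ell(L_{-1}u)=\ell(u),\qquad \ell(L_{-2}u)=-\sqrt\lambda\,\ell(J_1u).
$$
The convolutions in (\ref{L2}) contribute only to $C_0$ and $C_2$. Our induction therefore
gives $C_1(1)=\ell(u)\ell(v)$, which is non-zero for monomials $u,v$.

Let $\kappa=-1/\lambda$ be non-real and avoid the finitely many poles of the coefficients.
Insert (\ref{local}) in (\ref{closure}). The integral raises the exponent of $x$ by one,
so the continued density equals
$$
x^{-1-2\kappa}\big(\ell(u)\ell(v)\gamma(\kappa)+O(x)\big)
$$
plus a function holomorphic at $x=0$; the bracket is itself holomorphic there. Thus
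$F_{u,v}(s,\kappa s)$ has a branch point at $s=1$ for a dense set of $\kappa$. The argument
of Section 5 now excludes any star not contained in $\Omega^2$, and Theorem \ref{T3} is
proved.

\section{Conclusion}
The restriction (\ref{disc}) describes the intersection of two regions, each with its own
meaning. The weak coupling series converges for $k<2\pi\rho$, however large $\beta$ may be.
Within that range the low temperature series converges for $k<\pi\beta\rho$, and so
everywhere when $\beta\ge2$. Neither threshold can be raised. This is not visible from the
solvable couplings alone. For $\beta=1$ and $2$ the function $f$ continues analytically in
$k$ through $2\pi\rho$, and yet (\ref{weak}) diverges beyond that point. At $k=2\pi\rho$
itself we have $t=-2/\beta$, and (\ref{large}) shows that (\ref{weak}) converges if and only
if $\beta<4$.

Theorem \ref{T3} concerns monomial moments in the wave numbers. We have not proved the
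corresponding statement with the ratios of the wave numbers held fixed. Nor does our method
bear on the question raised at the end of \cite{FJM}, whether the two-dimensional
one-component plasma obeys the analogous functional equation at order $k^8$, since the
reduction to (\ref{phi}) is particular to one dimension.

\section*{Appendix A}
Here we prove statement (A). Put $\widehat G=w^2G$ and $\widehat U=w^2U$, regarded as
functions of $z=1-1/w$. Equation (\ref{GU}) becomes
\begin{equation}\label{ode}\tag{A.1}
z\,\partial_z\widehat G+(1-p)\widehat G=\widehat U .
\end{equation}
Let $D$ be the image in the $z$-plane of the complement of $\mathcal C$ in the Riemann
sphere. It is simply connected, lies in $|z-1|<1/\delta$, and contains the disc $|z|<2r_0$,
where $2r_0=\delta/(1+\delta)$. The function $\widehat U$ is holomorphic on $D$ and bounded
by $\|U\|$.

If $\widehat U=\sum_{i\ge0}c_iz^i$, the only solution of (\ref{ode}) holomorphic at $0$ is
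$$
\widehat G=\sum_{i\ge0}\frac{c_i}{i+1-p}\,z^i .
$$
Cauchy's estimates bound $\widehat G$ and $\partial_z\widehat G$ by $C\|U\|$ on $|z|\le r_0$.
Equation (\ref{ode}) has no other singular point in $D$, and the fundamental group of
$D\setminus\{0\}$ is generated by a small loop about $0$. So $\widehat G$ continues to a
single-valued function on $D$.

By convexity, every $w\notin\mathcal C$ is the end point of a ray which misses $\mathcal C$.
The image of this ray is a segment or circular arc in $D$ ending at $z=1$, of length at most
$2\pi/\delta$. Any point of $D$ can thus be joined to $0$ in $D$ by a path of length at most
$4\pi/\delta$. Stop this path when it first meets $|z|\le r_0$. Along what remains
$|1/z|\le1/r_0$, and Gronwall's inequality gives
$$
|\widehat G|+|\partial_z\widehat G|\le C\|U\|\quad\mbox{on }D .
$$
The constant depends only on $\delta$ and on the compact set in which $p$ varies.

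The required bounds now follow from $|w|\ge\delta$ and the formulas
$$
w^2K_pU=2\widehat G+(2w-1-p)\Big(\frac{\partial_z\widehat G}{w^2}-\frac{2\widehat G}{w}\Big),
\qquad \Lambda_pU=\int_0^1\widehat G\,dz ,
$$
where the integral is along any path in $D$. Both maps are locally bounded and pointwise
holomorphic in $p$, and hence holomorphic in norm.

Finally $c_0=U(1)$, and the constant $c_0/(1-p)$ solves (\ref{ode}) with right side $c_0$.
For the remainder $\widehat U-c_0$ the estimates above are uniform near $p=1$. Substituting
the constant in the last two formulas gives the polar parts stated in (A).

\section*{Appendix B}
Here we prove statement (B). For $m\ge1$ put $b_{-m}=\sqrt2\,J_m/(m-1)!$ and
$b_m=m!\,\partial_m/\sqrt2$, and put $b_0=0$. Then $[b_m,b_n]=m\delta_{m+n,0}$. The operators
$$
L_n=\frac12\sum_{j\in\Z}:\!b_jb_{n-j}\!:\;-\frac{Q}{\sqrt2}\,(n+1)\,b_n
$$
form the Feigin--Fuchs representation of the Virasoro algebra on $\mathcal V$, with central
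charge $c=1-6Q^2=13-6\lambda-6/\lambda$ (see \cite{KR}). For $n=-1,-2$ they agree with
(\ref{vir}), and $L_0=l$ on $\mathcal V_l$.

Let $\pi(l)$ be the number of partitions of $l$, so that $\dim\mathcal V_l=\pi(l)$. The Kac
formula \cite[Lecture 8]{KR} states that the Gram determinant at level $l$ of the Verma module
of highest weight $h$ is a non-zero multiple of
$$
\prod_{i,j\ge1,\ ij\le l}(h-h_{i,j})^{\pi(l-ij)},\qquad
h_{i,j}=\frac{(i\lambda-j)^2-(\lambda-1)^2}{4\lambda}.
$$
The rank of the Gram matrix is the dimension of the irreducible module at that level.

For irrational $\lambda$, no $h_{i,j}$ equals $1$, and only $h_{1,1}$ equals $0$. The corank of
a matrix is at most the order of vanishing of its determinant. Therefore the eigenspace $L_0=l$
has dimension at least $\pi(l)-\pi(l-1)$ in any non-zero highest weight module of weight $0$. It
has dimension $\pi(l-1)$ in any non-zero highest weight module of weight $1$.

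The vector $1$ generates a module $\mathcal W$ of the first kind. This module does not contain
$J_1$, because $L_{-1}1=0$. The class of $J_1$ generates a module of the second kind in
$\mathcal V/\mathcal W$. The two dimensions add up to at least $\pi(l)$, so $1$ and $J_1$ generate
$\mathcal V$ under the $L_{-n}$, $n\ge1$. These operators lie in the Lie algebra generated by
$L_{-1}$ and $L_{-2}$, and (B) follows.

\end{document}
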